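# Maximum Likelihood for Matérn Gaussian Processes on the Manifold of Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum likelihood for a Matérn Gaussian process indexed by distribution functions through a Hilbert space representation, such as the Fisher–Rao logarithm map. The domain is fixed, the model is correctly specified, the inputs are known and the outputs are noisy. The variance, range, smoothness and noise variance are unknown and lie in a compact box. For inputs in a Sobolev ball of any positive order, we prove that the maximum likelihood estimator converges uniformly at the rate $n^{-1/2+o(1)}$ if and only if the design contains $n^{1-o(1)}$ points at mutual distances at least $n^{-o(1)}$. When this condition fails, no estimator attains that rate. When it holds, the estimator is asymptotically normal and efficient at interior parameters, and plug-in Kriging is asymptotically optimal with correct coverage. The condition holds almost surely for independent inputs from any law on the ball with absolutely continuous finite-dimensional marginals.

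**Keywords:** Gaussian process; Distribution inputs; Matérn covariance; Maximum likelihood; Fixed-domain asymptotics.

## 1 Introduction

In this paper, we consider the estimation of a covariance function whose arguments are probability distributions. Samir, Loubes, Yao and Bachoc [15] describe an observed curve as a time-warped copy of a template and regard the warping as a distribution function. They send it to a tangent space of the Fisher–Rao sphere and place a Matérn Gaussian process on that space. The covariance parameters are fitted by maximum likelihood and plugged into the Kriging formulas.

Their theoretical support for this procedure is microergodicity: distinct parameters give orthogonal laws when the process is observed everywhere. The same property holds on balls of any infinite-dimensional Hilbert space [4]. Microergodicity is necessary for consistent estimation, but it does not show that the maximum likelihood estimator (MLE) converges. Moreover, the proof in [15] uses infinitely many orthogonal inputs of equal length, and no compact set contains such a family. For distribution inputs, consistency and asymptotic normality of the MLE were obtained in [3], under a design whose supports drift to infinity.

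On a bounded domain of $\mathbb R^d$, the problem is known to be delicate [16]. The Matérn variance and range cannot be estimated separately if $d\le3$ [21], but they can if $d>4$ [2]. Noisy observations are treated in [5, 10, 18], and recent general results on Euclidean domains include [22, 23]. For the Gaussian covariance with noise, the MLE of the variance and range converges at logarithmic rates [14]. To our knowledge, there is no published fixed-domain consistency theorem for the Matérn MLE with infinite-dimensional inputs. We give one for all four parameters, and we characterize the designs on which its rate is nearly parametric.

**Applications.** Our results need no grid and no spectral asymptotics for the design. They apply to the model of [15] when the square-root densities are bounded in a Sobolev space of positive order. They also apply to the Matérn model based on the Wasserstein distance between distributions on $[0,1]$, where the regularity assumption is automatic.

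### 1.1 Contribution

Under the model and the Sobolev assumption of Section 2, we obtain the following results.

- We bound from below the statistical distance between any two parameter values, using only the packing numbers of the design (Theorem 1).
- We deduce a finite-sample error bound for the global MLE. If the design has enough separated points, we also obtain asymptotic normality, efficiency and the validity of plug-in Kriging (Theorems 2 and 4).
- We give a necessary and sufficient condition for the rate $n^{-1/2+o(1)}$ (Theorem 3). For independent inputs, it says that their law has infinite quantization dimension (Proposition 3).

The difficulty is that the difference of two Matérn functions is not positive definite, so its parts might cancel on a given design. We show that multiplying it by a suitable cubic polynomial in the squared distance makes it positive definite, up to a term of low approximate rank.

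This argument combines two classical devices: matching the sign changes of a function by a polynomial [8], and bounding the rank of entrywise products (see, for instance, [1]). Once Theorem 1 is available, we follow standard schemes for consistency [20], normality [11, 17] and plug-in prediction [13, 16].

Section 2 describes the model. Section 3 states the main results, Section 4 treats random designs, and Section 5 concludes. The proofs are in the Appendix.

## 2 Framework

### 2.1 Problem Formulation

Let $\mathcal E$ be a real separable Hilbert space. Let $Z$ be a centered Gaussian process on $\mathcal E$ with covariance $K_\theta(\|x-x'\|)$, where

$$K_\theta(r)=\frac{\sigma^2(\alpha r)^\nu}{2^{\nu-1}\Gamma(\nu)}\mathcal K_\nu(\alpha r)$$

and $\mathcal K_\nu$ is the modified Bessel function of the second kind. We observe

$$y_i=Z(x_i)+\epsilon_i,\qquad i=1,\dots,n,\quad n\ge3,$$

where the $\epsilon_i$ are independent $\mathcal N(0,\rho)$ variables, independent of $Z$. The inputs are deterministic and may change with $n$.

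The parameter $\theta=(\sigma^2,\alpha,\nu,\rho)$ lies in a product $\Theta$ of four compact nondegenerate intervals of $(0,\infty)$. The interval for $\nu$ is $[\nu_-,\nu_+]$. If $\rho$ is known, as in [15], all statements and proofs apply to the other three parameters.

Let $\Sigma_\theta$ be the covariance matrix of $y$, and let $\mathbb P_\theta$ be the law of the model. The MLE $\hat\theta_n$ is any measurable maximizer over $\Theta$ of

$$\ell_n(\theta)=-\tfrac12\log\det\Sigma_\theta-\tfrac12y^t\Sigma_\theta^{-1}y .$$

The Fisher information $J_n(\theta)$ has entries $\frac12\operatorname{tr}(\Sigma_\theta^{-1}\partial_a\Sigma_\theta\,\Sigma_\theta^{-1}\partial_b\Sigma_\theta)$.

### 2.2 Background and Space of Inputs

Fix an orthonormal basis $(e_j)_{j\ge1}$ of $\mathcal E$ and constants $\beta,L>0$. Our Sobolev ball is

$$\mathcal S=\Big\{x\in\mathcal E:\ \sum_{j\ge1}j^\beta\langle x,e_j\rangle^2\le L\Big\}.$$

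Two representations of distributions lead to this setting.

- **Fisher–Rao representation.** Let $\mathcal F$ be the set of distribution functions on $[0,1]$ with a positive density $f$. Following [15], represent $F\in\mathcal F$ by
$$x=\frac{b}{\sin b}\big(\sqrt f-\cos b\big),\qquad \cos b=\int_0^1\sqrt f .$$
Here $\mathcal E$ is the space of mean-zero functions in $L^2[0,1]$, and $e_j(t)=\sqrt2\cos(\pi jt)$. Since $b/\sin b\le\pi/2$, a bound on $\sqrt f$ in a Sobolev space of positive order, or in total variation, places $x$ in some $\mathcal S$.

- **Wasserstein representation.** Represent a distribution on $[0,1]$ by its quantile function in $L^2[0,1]$, so that the norm gives the Wasserstein distance [3]. The cosine coefficients of a monotone function with values in $[0,1]$ are uniformly $O(1/j)$. Hence all such distributions lie in one set $\mathcal S$, with $\beta=1/2$.

For $0<h\le1$, let $M_n(h)$ be the largest number of inputs that belong to $\mathcal S$ and are at mutual distances at least $h$. The inputs outside $\mathcal S$ are arbitrary unless stated otherwise.

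Throughout, $c$ and $C$ denote positive constants that may change from line to line. Except in Section 4 and its proof, they depend only on $\beta$, $L$ and $\Theta$. Inequalities between symmetric matrices refer to the positive semidefinite order.

## 3 Gaussian Processes on $\mathcal F$

### 3.1 Comparing Covariance Functions

The Matérn function is a mixture of Gaussian covariances:

$$K_\theta(r)=\int_0^\infty e^{-sr^2}g_\theta(s)\,ds,\qquad g_\theta(s)=\frac{\sigma^2(\alpha^2/4)^\nu}{\Gamma(\nu)}\,s^{-\nu-1}e^{-\alpha^2/(4s)}. \tag{1}$$

The function $1/(z+r^2)=\int_0^\infty e^{-sz}e^{-sr^2}ds$ is also a covariance for each $z>0$. The next proposition corrects the sign of a difference of Matérn functions.

**Proposition 1.** *There exist $0<\zeta_0\le z_0\le1$, depending only on $\Theta$, with the following property. Let $\theta,\theta'\in\Theta$, and suppose that the distance $d$ between their first three coordinates is positive. Then there is a polynomial $q$ of degree at most three, with $q(0)=0$ and coefficients bounded by $C$, such that for all $r\ge0$*

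$$q(-r^2)\,(K_\theta-K_{\theta'})(r)=\int_0^{z_0}\frac{w(z)}{z+r^2}\,dz+P(r^2)+q(-r^2)\int_0^\infty e^{-sr^2}\omega(s)\,ds. \tag{2}$$

*Here $P$ is a polynomial of degree at most two with coefficients bounded by $Cd$, and $|\omega(s)|\le Cd\,e^{-z_0s}$. The function $w$ is nonnegative and satisfies*

$$\int_0^\zeta w(z)\,dz\ge c\,d\,\zeta^{\nu_++5},\qquad 0<\zeta\le\zeta_0. \tag{3}$$

### 3.2 Asymptotic Properties

Let $p_\theta$ be the density of $y$. We measure the separation between two parameters by the Bhattacharyya distance

$$\mathcal B_n(\theta,\theta')=-\log\int\sqrt{p_\theta\,p_{\theta'}} .$$

**Theorem 1.** *There exist positive constants $A,C,c$, depending only on $\beta,L,\Theta$, with the following property. For any design, put*

$$N_n=\sup_{0<h\le1}h^AM_n(h).$$

*If $N_n\ge C$, then*

$$\mathcal B_n(\theta,\theta')\ge c\,N_n\,|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in\Theta .$$

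Thus $N_n\le n$ is a guaranteed effective sample size, valid in every direction of the parameter space. Packing numbers also limit what any estimator can achieve.

**Proposition 2.** *Suppose that all inputs lie in $\mathcal S$. For every $h\in(0,1]$ and every estimator $\tilde\sigma^2$,*

$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big(|\tilde\sigma^2-\sigma^2|\ge c\,\big(M_n(h)+nh^{\min(1,\nu_-)}\big)^{-1/2}\Big)\ge\frac14 .$$

Separation alone, without a regularity assumption, would not suffice in Theorem 1. The inputs $x_i=e_i/4$ are uniformly separated, yet $\Sigma_\theta$ then depends only on the two numbers $\sigma^2+\rho$ and $K_\theta(\sqrt2/4)$.

### 3.3 Covariance Parameter Estimation and Prediction

**Theorem 2.** *(a) If $N_n\ge C$, then*

$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big(|\hat\theta_n-\theta|>C\sqrt{\log n/N_n}\Big)\le\frac Cn .$$

*(b) Suppose that $N_n\ge n^{3/4}$ for large $n$ and that $\theta$ is interior to $\Theta$. Write $J_n=J_n(\theta)$ and $V_n=J_n^{-1/2}\nabla\ell_n(\theta)$. Under $\mathbb P_\theta$, $V_n$ converges in law to $\mathcal N(0,I)$, and for each fixed vector $u$,*

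$$\ell_n(\theta+J_n^{-1/2}u)-\ell_n(\theta)=u^tV_n-\tfrac12|u|^2+o_P(1),\qquad J_n^{1/2}(\hat\theta_n-\theta)=V_n+o_P(1).$$

*Moreover, $J_n^{-1/2}J_n(\hat\theta_n)J_n^{-1/2}\to I$ in probability.*

Part (b) says that the model is locally asymptotically normal and that the MLE is efficient in the sense of Hájek and Le Cam [19]. It also shows that the usual Wald confidence ellipsoids have the correct asymptotic level.

We now introduce the separation condition

$$\text{for every }\varepsilon\in(0,1),\qquad M_n(n^{-\varepsilon})\ge n^{1-\varepsilon}\ \text{ for all large }n. \tag{S}$$

It is equivalent to $N_n=n^{1-o(1)}$, so it implies the hypotheses on $N_n$ in Theorems 2 and 4.

**Theorem 3.** *Suppose that all inputs lie in $\mathcal S$. The following statements are equivalent.*

1. *Condition (S) holds.*
2. *For every $\varepsilon>0$, $\ \sup_{\theta\in\Theta}\mathbb P_\theta(|\hat\theta_n-\theta|>n^{-1/2+\varepsilon})\to0$.*
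3. *Some sequence of estimators $\tilde\sigma_n^2$ satisfies $\sup_{\theta\in\Theta}\mathbb P_\theta(|\tilde\sigma_n^2-\sigma^2|>n^{-1/2+\varepsilon})\to0$ for every $\varepsilon>0$.*

For $x\in\mathcal E$, let $\hat y_\theta(x)$ and $v_\theta(x)$ be the conditional mean and variance of $Z(x)$ given $y$ under $\mathbb P_\theta$.

**Theorem 4.** *Suppose that $N_n/\log^4n\to\infty$. For all large $n$, every $\theta\in\Theta$ and every $x\in\mathcal E$, the following inequalities hold with $\mathbb P_\theta$-probability at least $1-C/n$:*

$$\frac{\big(\hat y_{\hat\theta_n}(x)-\hat y_\theta(x)\big)^2}{v_\theta(x)}\le C\,\frac{\log^4n}{N_n},\qquad\Big|\frac{v_{\hat\theta_n}(x)}{v_\theta(x)}-1\Big|\le C\sqrt{\frac{\log^3n}{N_n}} .$$

Given $y$, the variable $Z(x)$ has law $\mathcal N(\hat y_\theta(x),v_\theta(x))$. The first ratio is therefore exactly the relative excess conditional risk of the plug-in predictor. The two bounds together show that plug-in prediction intervals have asymptotically correct coverage, uniformly in $x$ and $\theta$.

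## 4 Random Designs

Let the inputs be the first $n$ terms of an independent sequence with common law $\mu$, independent of $Z$ and of the noise. The results above apply conditionally on this sequence. For $X\sim\mu$, define the quantization error [6] by

$$Q_k^2=\inf_{\#\mathcal C\le k}\mathbb E\operatorname{dist}(X,\mathcal C)^2 .$$

**Proposition 3.**

*(a) Suppose that $\mu(\mathcal S)>0$ and that $(\langle X,e_j\rangle)_{j\le k}$ has a density for every $k$. Then (S) holds almost surely.*

*(b) Suppose that $\mu(\mathcal S)>0$ and that, for some $\gamma>0$, each $\langle X,e_j\rangle$ has a conditional density given the preceding coordinates that is bounded by $Cj^\gamma$. Then, almost surely, $N_n\ge cn(\log n)^{-\gamma A}$ for large $n$.*

*(c) Suppose that $\mu(\mathcal S)=1$. If $\log(1/Q_k)=o(\log k)$, that is, if $\mu$ has infinite quantization dimension, then (S) holds almost surely. Otherwise (S) fails almost surely.*

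For example, take $X=b\sum_jj^{-\gamma}\xi_je_j$, with $\gamma>1$ and independent $\xi_j$ uniform on $[-1,1]$. For small $b>0$ we have $\|X\|_\infty\le1/2$, so $X$ represents an element of $\mathcal F$. Part (b) and Theorem 2 give the rate $n^{-1/2}(\log n)^C$ for all four parameters.

Some logarithmic factor is unavoidable. By the packing bound (7) below, $M_n((\log n)^{-c})\le\sqrt n$ for large $n$ if $c$ is small. Proposition 2 then gives a minimax lower bound of order $n^{-1/2}(\log n)^{c'}$, with $c'>0$, for every design in $\mathcal S$.

## 5 Conclusion

For Sobolev-bounded inputs, one geometric condition decides whether the Matérn parameters can be estimated at a nearly parametric rate. Under this condition, maximum likelihood attains the rate and is efficient, and plug-in Kriging is valid. This justifies the regression procedure of [15] on a fixed domain when its model is correct.

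We have not optimized the exponent $A$, so the exact logarithmic factors remain open. We also have not treated noiseless data, unbounded parameter sets, or errors made when the warpings are extracted from the curves.

## A Proofs

### Proof of Proposition 1

*Step 1: a Laplace representation.* Expand the exponential in (1) and use $s^{-a}=\Gamma(a)^{-1}\int_0^\infty e^{-sz}z^{a-1}dz$. This gives

$$g_\theta(s)=\int_0^\infty e^{-sz}u_\theta(z)\,dz,\qquad u_\theta(z)=c_\theta z^\nu\sum_{k\ge0}\frac{(-\alpha^2z/4)^k}{k!\,(\nu+1)_k},$$

where $c_\theta=\sigma^2(\alpha^2/4)^\nu/(\Gamma(\nu)\Gamma(\nu+1))$ and $(\nu+1)_k$ is the rising factorial. The sum of the absolute values of the terms is at most $Ce^{C\sqrt z}$, which justifies the interchange. Likewise, $|u_\theta(z)|+|\nabla_\theta u_\theta(z)|\le Ce^{z/2}$.

Put $f=u_\theta-u_{\theta'}$, and let $z_0\le1$ be the constant chosen in Step 2. Then

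$$(K_\theta-K_{\theta'})(r)=\int_0^{z_0}\frac{f(z)}{z+r^2}\,dz+\int_0^\infty e^{-sr^2}\omega(s)\,ds, \tag{4}$$

where

$$\omega(s)=(g_\theta-g_{\theta'})(s)-\int_0^{z_0}e^{-sz}f(z)\,dz=\int_{z_0}^\infty e^{-sz}f(z)\,dz .$$

The first expression is bounded by $Cd$ for $s\le1$. The second is bounded by $Cd\,e^{-z_0s}$ for $s\ge1$. Hence $\omega$ satisfies the stated bound.

*Step 2: there are at most two sign changes.* Set $\kappa=\alpha^2/(4(\nu+1))$. For small $z>0$,

$$\log u_\theta(z)=\log c_\theta+\nu\log z-\kappa z+z^2\Psi(\nu,\kappa,z).$$

Here $\Psi$ is smooth up to $z=0$, for $(\nu,\kappa)$ in a compact rectangle containing the values taken on $\Theta$.

The map $(\sigma^2,\alpha,\nu)\mapsto(\log c_\theta,\nu,\kappa)$ is a diffeomorphism of $(0,\infty)^3$ onto $\mathbb R\times(0,\infty)^2$. Let $(\delta_0,\delta_1,\delta_2)$ be the difference of its values at $\theta$ and $\theta'$. Its norm is at least $cd$.

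Integrating the gradient of $\Psi$ along a segment in $(\nu,\kappa)$, we obtain

$$D(z):=\log\frac{u_\theta(z)}{u_{\theta'}(z)}=\delta_0+\delta_1\big(\log z+z^2\Psi_1(z)\big)-\delta_2\big(z+z^2\Psi_2(z)\big),$$

where $\Psi_1$ and $\Psi_2$ are bounded in $C^2$, uniformly in $\theta,\theta'$. Therefore

$$zD'(z)=p(z)\big(\delta_1-\delta_2\chi(z)\big),\qquad p=1+z(z^2\Psi_1)',\qquad\chi=\frac{z\,(1+(z^2\Psi_2)')}{p}.$$

We have $p=1+O(z^2)$ and $\chi'=1+O(z)$. Choose $z_0$ so small that, on $(0,z_0]$, the expansion is valid, $u_\theta(z)\ge cz^{\nu_+}$, $p>0$ and $\chi'>0$.

If $(\delta_1,\delta_2)\ne0$, then $D'$ has at most one zero, so $D$ has at most two. Otherwise $D$ is a nonzero constant. Since $f$ and $D$ have the same sign, $f$ has at most two sign changes $z_i$ in $(0,z_0)$.

Define $q(z)=\pm z\prod_i(z-z_i)$, with the sign chosen so that $w=qf\ge0$ on $(0,z_0)$. The quotient $(q(-r^2)-q(z))/(z+r^2)$ is a polynomial in $r^2$ of degree at most two, with bounded coefficients. Also $\int_0^{z_0}|f|\le Cd$. Multiplying (4) by $q(-r^2)$ now gives (2).

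*Step 3: the lower bound.* Let $\zeta\le z_0$, and put

$$a=\delta_0+\delta_1\log\zeta,\qquad W=|a|+|\delta_1|+\zeta|\delta_2| .$$

Then $W\ge c\zeta d$, because $|\delta_0|\le W(1+|\log\zeta|)$ and $|\delta_2|\le W/\zeta$. For $t\in[1/2,1]$,

$$D(\zeta t)=a+\delta_1\log t-\delta_2\zeta t+O(W\zeta).$$

Furthermore,

$$|q(\zeta t)|\ge\tfrac12\zeta^3|\tilde q(t)|,\qquad\tilde q(t)=\prod_i\frac{\zeta t-z_i}{\zeta+z_i}.$$

The polynomial $\tilde q$ is a product of at most two factors $\lambda t-(1-\lambda)$ with $\lambda\in[0,1]$. It therefore lies in a fixed compact set of nonzero polynomials. The functions $1$, $\log t$ and $t$ are linearly independent, so compactness gives

$$\int_{1/2}^1|\tilde q(t)|\,|a+\delta_1\log t-\delta_2\zeta t|\,dt\ge cW .$$

For $\zeta$ below some $\zeta_0$, the error $O(W\zeta)$ is absorbed. Hence $\int_{\zeta/2}^\zeta|qD|\ge c\zeta^4W\ge c\,d\,\zeta^5$. Finally, $|f|\ge\min(u_\theta,u_{\theta'})|D|\ge cz^{\nu_+}|D|$, which proves (3). ∎

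### Low-rank approximation on $\mathcal S$

Write $\circ$ for the entrywise product, $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_F$ for the Frobenius norm. For an $m\times m$ matrix $G$, the factorization norm is

$$\|G\|_*=\inf\Big\{\max_i\|u_i\|\,\max_j\|v_j\|:\ G_{ij}=\langle u_i,v_j\rangle\Big\},$$

where the vectors lie in a Hilbert space. It is the Schur multiplier norm [12]. It satisfies

$$\|G\circ G'\|_*\le\|G\|_*\|G'\|_*,\qquad\|G\circ G'\|_1\le\|G\|_*\|G'\|_1,\qquad\|G\|_1\le m\|G\|_* . \tag{5}$$

If $G\ge0$, then $\|G\|_*=\max_iG_{ii}$.

Call a family of square matrices, of arbitrary sizes, *compressible* if there is a constant $C$ such that every member $G$ satisfies two conditions:

- $\|G\|_*\le C$;
- for every $\delta\in(0,1)$, $G=G'+G''$ with $\operatorname{rank}G'\le C\delta^{-C}$ and $\|G''\|_*\le\delta$.

The rank of an entrywise product is at most the product of the ranks. Together with (5), this shows that sums, bounded multiples and entrywise products of compressible families are compressible.

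For points $x_1,\dots,x_m\in\mathcal S$, put $r_{ij}=\|x_i-x_j\|$ and $G_s=[e^{-sr_{ij}^2}]$.

**Lemma 1.** *As the points range over all finite subsets of $\mathcal S$, the matrices $[r_{ij}^2]$ form a compressible family. So do the matrices $\int_0^\infty G_s\,\omega(s)\,ds$ with $|\omega(s)|\le e^{-z_0s}$.*

*Proof.* We have $r_{ij}^2=\|x_i\|^2+\|x_j\|^2-2\langle x_i,x_j\rangle$, so $\|[r_{ij}^2]\|_*\le4L$. Truncating the inner product after $k$ coordinates leaves rank at most $k+2$ and an error at most $2Lk^{-\beta}$. This proves the first claim.

For finitely supported sequences $\mathbf k=(k_j)$ of nonnegative integers, define

$$\phi_{\mathbf k}(x)=e^{-s\|x\|^2}\prod_j\frac{(\sqrt{2s}\,\langle x,e_j\rangle)^{k_j}}{\sqrt{k_j!}},\qquad W_{\mathbf k}=\prod_j(2j^\beta)^{k_j}.$$

Then $e^{-s\|x-x'\|^2}=\sum_{\mathbf k}\phi_{\mathbf k}(x)\phi_{\mathbf k}(x')$. Choose $p\in(0,1]$ with $4pL\le z_0/2$. Since $t^p-1\le pt$ for $t>0$, every $x\in\mathcal S$ satisfies

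$$\sum_{\mathbf k}W_{\mathbf k}^p\,\phi_{\mathbf k}(x)^2=\exp\Big(2s\sum_j\big((2j^\beta)^p-1\big)\langle x,e_j\rangle^2\Big)\le e^{z_0s/2}.$$

Discarding the terms with $W_{\mathbf k}>W$ thus changes $G_s$ by at most $W^{-p}e^{z_0s/2}$ in $\|\cdot\|_*$. The number of remaining terms is at most

$$W^{2/\beta}\sum_{\mathbf k}W_{\mathbf k}^{-2/\beta}=W^{2/\beta}\prod_j\big(1-2^{-2/\beta}j^{-2}\big)^{-1}=CW^{2/\beta}.$$

By (5) and the exponential series, we also have $\|G_{s+\tau}-G_s\|_*\le e^{4L\tau}-1$ for $\tau\ge0$.

Now restrict the integral to $s\le C\log(2/\delta)$, round $s$ down to a multiple of $\delta$, and truncate each $G_s$ with $W=\delta^{-1/p}$. Each operation costs at most $C\delta$ in $\|\cdot\|_*$. The resulting rank is at most $C\delta^{-C}$. ∎

### Proof of Theorem 1

Fix $h\in(0,1]$, and keep only $m=M_n(h)$ inputs of $\mathcal S$ at mutual distances at least $h$. Discarding observations cannot increase the Bhattacharyya distance. It therefore suffices to prove that the distance $\mathcal B$ for these $m$ observations is at least $c\,mh^A|\theta-\theta'|^2$ whenever $mh^A\ge C$.

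Let $\Sigma,\Sigma'$ be their two covariance matrices. Put $\Delta=\Sigma-\Sigma'$ and $\bar\Sigma=(\Sigma+\Sigma')/2$. For a matrix $G$, let $t_k(G)$ be its distance in trace norm to the matrices of rank at most $k$. This is the sum of its singular values after the $k$th.

*Step 1: if $\mathcal B$ is small, then $\Delta$ is close to a matrix of low rank.* With $H=\bar\Sigma^{-1/2}\Delta\bar\Sigma^{-1/2}$, the Gaussian formula for the affinity reads

$$\mathcal B=-\tfrac14\log\det(I-H^2/4)\ge\tfrac1{16}\|H\|_F^2 .$$

Let $E$ be the orthogonal projection that removes the first $k$ eigenvectors of $\bar\Sigma$. Since $\operatorname{tr}\bar\Sigma\le Cm$, the operator norm of $E\bar\Sigma E$ is at most $Cm/k$. Hence $\|E\Delta E\|_F\le C(m/k)\|H\|_F$. The matrix $\Delta-E\Delta E$ has rank at most $2k$, so

$$t_{2k}(\Delta)\le\sqrt m\,\|E\Delta E\|_F\le C\,\frac{m^{3/2}}{k}\sqrt{\mathcal B}. \tag{6}$$

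*Step 2: the case where the noise variances account for the difference.* Let $d\ge0$ be the distance between the first three coordinates of $\theta$ and $\theta'$. By (1),

$$\|\Delta-(\rho-\rho')I\|_1\le m\int_0^\infty|g_\theta-g_{\theta'}|\le C_1md .$$

Suppose that $C_1d\le|\rho-\rho'|/4$, and take $k=\lfloor m/4\rfloor$. Then $t_{2k}(\Delta)\ge m|\rho-\rho'|/4$. By (6), $\mathcal B\ge cm|\theta-\theta'|^2$, which suffices.

From now on we assume the opposite inequality. Then $d>0$, $|\theta-\theta'|\le Cd$ and $\|\Delta\|_1\le Cmd$.

*Step 3: correcting the sign.* Let $q$ be given by Proposition 1, and put $\Pi=[q(-r_{ij}^2)]$. Its diagonal vanishes, so entrywise multiplication by $\Pi$ removes the noise term. By (2) and Lemma 1,

$$\Pi\circ\Delta=T+d\,U,\qquad T=\int_0^{z_0}w(z)\Big[\frac1{z+r_{ij}^2}\Big]dz,$$

where $\Pi$ and $U$ belong to compressible families.

We next bound $T$ from below. Project the points on their first $\lceil(16L/h^2)^{1/\beta}\rceil$ coordinates. The projections remain $h/2$-separated and lie in a ball of radius $\sqrt L$. Comparing volumes gives

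$$\log M_n(h)\le Ch^{-2/\beta}\log(2/h). \tag{7}$$

Thus $S=\max(1/\zeta_0,\,h^{-2}\log(2m))$ is at most $Ch^{-C}$.

For $s\ge S$, the off-diagonal entries in each row of $G_s$ sum to at most $1/2$, so $G_s\ge I/2$. For $z\le1/S$, it follows that

$$\Big[\frac1{z+r_{ij}^2}\Big]\ge\int_S^{2S}e^{-sz}G_s\,ds\ge\frac{e^{-2}}2I .$$

For the other values of $z$, this matrix is positive semidefinite. Since $w\ge0$, inequality (3) with $\zeta=1/S$ gives constants $a,c_1>0$ such that $T\ge c_1d\,h^aI$. Consequently,

$$t_{\lfloor m/2\rfloor}(T)\ge\tfrac12c_1d\,h^am. \tag{8}$$

*Step 4: comparing ranks.* Given $\delta\in(0,1)$, write $\Pi=\Pi'+\Pi''$ and $U=U'+U''$. Here $\Pi'$ and $U'$ have rank at most an integer $R\le C\delta^{-C}$, and $\|\Pi''\|_*,\|U''\|_*\le\delta$. In particular, $\|\Pi'\|_*\le C$.

Suppose that $m\ge6R$, and take $k=\lfloor m/(6R)\rfloor$. Write $\Delta=\Delta'+\Delta''$, with $\operatorname{rank}\Delta'\le2k$ and $\|\Delta''\|_1=t_{2k}(\Delta)$. Then

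$$T=(\Pi'\circ\Delta'-d\,U')+\Pi'\circ\Delta''+\Pi''\circ\Delta-d\,U''.$$

The first term has rank at most $2kR+R\le m/2$. Combining (5), (6) and (8), we obtain

$$\tfrac12c_1d\,h^am\le CR\sqrt{m\mathcal B}+C\delta\,md .$$

Choose $\delta=c_2h^a$, with $c_2$ small enough to absorb the last term. Then $R\le Ch^{-a'}$ for a constant $a'>0$, and

$$\mathcal B\ge c\,m\,h^{2a+2a'}d^2 .$$

Set $A=2a+2a'$. The condition $mh^A\ge C$ ensures that $m\ge6R$. Taking the supremum over $h$ completes the proof. ∎

### Proof of Proposition 2

Take $\theta$ with the smallest allowed value of $\sigma^2$. Let $\theta'$ be obtained by multiplying $\sigma^2$ by $1+t$, with $t>0$ small. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $[K_\theta(\|x_i-x_j\|)]$. The formula for the affinity in Step 1 above gives

$$\mathcal B_n(\theta,\theta')\le t^2\sum_i\min(1,\lambda_i/\rho).$$

Each input is within distance $h$ of a maximal separated subset of size $M=M_n(h)$. Approximating each $Z(x_i)$ by the value at such a neighbor is an approximation of rank at most $M$. Therefore

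$$\sum_{i>M}\lambda_i\le2n\big(K_\theta(0)-K_\theta(h)\big)\le Cnh^{\min(1,\nu_-)},$$

where the last bound follows by splitting (1) at $s=1/h$.

Take $t=c(M+nh^{\min(1,\nu_-)})^{-1/2}$ with $c$ small. Then $\theta'\in\Theta$, and the total variation distance between the two laws of $y$ is at most $\sqrt{2\mathcal B_n}\le1/2$. Le Cam's two-point argument [9] shows that, under one of these laws, any estimator errs by at least $t\sigma^2/2$ with probability at least $1/4$. ∎

### Dependence on the parameter

For $x\in\mathcal E$, let $\Omega_\theta$ be the covariance matrix of $(Z(x),y)$.

**Lemma 2.** *For any design, any $x$, and any partial derivative $\partial$ in $\theta$ of order $k\in\{1,2,3\}$,*

$$\pm\partial\Omega_\theta\le C(\log n)^k\,\Omega_\theta .$$

*Consequently, $\Omega_{\theta'}\le e^{C|\theta-\theta'|\log n}\,\Omega_\theta$. The same statements hold for the submatrix $\Sigma_\theta$.*

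*Proof.* The variance of $a_0Z(x)+a^ty$ is at least $\rho|a|^2$. It is also at least $\sigma^2(|a_0|-\sqrt n|a|)_+^2$. Hence $\Omega_\theta\ge(c/n)I$.

The derivative in $\rho$ is bounded by $\Omega_\theta/\rho$, and higher derivatives involving $\rho$ vanish. For the other derivatives, (1) gives

$$|\partial g_\theta(s)|\le C(1+|\log s|+1/s)^kg_\theta(s).$$

On $[c/\log n,\,n^C]$, the right side is at most $C(\log n)^kg_\theta(s)$. This part of the mixture satisfies the claim, because Gaussian covariance matrices are positive semidefinite.

For suitable constants, the integral of $|\partial g_\theta|$ outside that interval is at most $Cn^{-2}$. The corresponding matrix has operator norm at most $C/n$, so it too is bounded by $C\Omega_\theta$.

The final inequality follows by integrating the logarithmic derivative of each quadratic form along the segment from $\theta$ to $\theta'$. ∎

### Proof of Theorem 2

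Under $\mathbb P_\theta$, the vector $\xi=\Sigma_\theta^{-1/2}y$ is standard normal. We work on the event $|\xi|^2\le2n$, whose complement has probability at most $e^{-cn}$.

A derivative of $\ell_n$ of order $k\le3$ at $\theta'$ is a finite linear combination of traces and of quadratic forms in $\Sigma_{\theta'}^{-1/2}y$. The matrices involved are products of the matrices $\Sigma_{\theta'}^{-1/2}(\partial\Sigma_{\theta'})\Sigma_{\theta'}^{-1/2}$, of total order $k$. By Lemma 2,

$$|\partial\ell_n(\theta')|\le C(\log n)^k\big(n+|\Sigma_{\theta'}^{-1/2}y|^2\big). \tag{9}$$

*(a)* Since $cI\le\Sigma_{\theta'}\le CnI$ on $\Theta$, inequality (9) shows that $\ell_n$ is Lipschitz with constant $Cn^2\log n$. Take an $n^{-3}$-net of $\Theta$ with at most $Cn^{12}$ points. The net point $\tilde\theta$ nearest to $\hat\theta_n$ satisfies $\ell_n(\tilde\theta)\ge\ell_n(\theta)-C$.

For each fixed $\theta'$, Markov's inequality applied to $\sqrt{p_{\theta'}/p_\theta}$ gives

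$$\mathbb P_\theta\big(\ell_n(\theta')\ge\ell_n(\theta)-C\big)\le e^{C/2}e^{-\mathcal B_n(\theta,\theta')}.$$

A union bound shows that $\mathcal B_n(\theta,\tilde\theta)\le13\log n$ with probability at least $1-C/n$. On this event, Theorem 1 and $N_n\le n$ imply that both $\tilde\theta$ and $\hat\theta_n$ are within

$$r_n=C\sqrt{\log n/N_n}$$

of $\theta$.

*(b)* As $t\to0$, we have $\mathcal B_n(\theta,\theta+tu)/t^2\to u^tJ_nu/8$. Theorem 1 therefore gives $J_n\ge cN_nI$.

For a unit vector $u$, we can write $u^tV_n=\frac12(\xi^tG\xi-\operatorname{tr}G)$, where $G$ is symmetric and $\frac12\|G\|_F^2=1$. By Lemma 2, the operator norm of $G$ is at most $C\log n/\sqrt{N_n}$, which tends to zero. Diagonalizing $G$ and applying Lyapunov's theorem gives $u^tV_n\to\mathcal N(0,1)$. The Cramér–Wold device gives the limit of $V_n$.

The Hessian $\nabla^2\ell_n(\theta)$ has mean $-J_n$. By Lemma 2, its entries have standard deviation at most $C\sqrt n\log^2n$.

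Since $r_n\log n\to0$, Lemma 2 also gives $|\Sigma_{\theta'}^{-1/2}y|^2\le Cn$ for $|\theta'-\theta|\le r_n$. By (9), the third derivatives on this ball are at most $Cn\log^3n$. Using $N_n\ge n^{3/4}$, we get

$$\sup_{|\theta'-\theta|\le r_n}\|\nabla^2\ell_n(\theta')+J_n\|=O_P\big(\sqrt n\log^2n+nr_n\log^3n\big)=o_P(N_n). \tag{10}$$

For fixed $u$ and large $n$, we have $|J_n^{-1/2}u|\le r_n$. Taylor's formula and (10) give the expansion of the likelihood.

With probability tending to one, $\hat\theta_n$ lies in this ball and is interior to $\Theta$, so $\nabla\ell_n(\hat\theta_n)=0$. Integrating the Hessian along the segment from $\theta$ to $\hat\theta_n$ yields

$$V_n=(I+o_P(1))\,J_n^{1/2}(\hat\theta_n-\theta).$$

Finally, Lemma 2 bounds the derivatives of $J_n(\cdot)$ by $Cn\log^3n$. Hence $\|J_n(\hat\theta_n)-J_n\|=o_P(N_n)$, which proves the last assertion. ∎

### Proof of Theorem 3

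Under (S), $N_n\ge n^{1-(A+1)\varepsilon}$ for every $\varepsilon\in(0,1)$ and all large $n$. Theorem 2(a) then gives statement 2, which implies statement 3.

If (S) fails, there are $\varepsilon\in(0,1)$ and infinitely many $n$ with $M_n(n^{-\varepsilon})<n^{1-\varepsilon}$. For these $n$, Proposition 2 shows that any estimator of $\sigma^2$ errs by at least $cn^{-1/2+\varepsilon\min(1,\nu_-)/2}$ with probability at least $1/4$, for some parameter value. This contradicts statement 3. ∎

### Proof of Theorem 4

Write $Z(x)-\hat y_\theta(x)=a_\theta^t(Z(x),y)$ and $\|a\|_\theta^2=a^t\Omega_\theta a$. The vector $a_\theta$ minimizes $\|a\|_\theta^2$ among vectors with first coordinate one, and the minimum is $v_\theta(x)$.

Suppose that $\pm(\Omega_{\theta'}-\Omega_\theta)\le\eta\,\Omega_\theta$ with $\eta\le1/2$. Then $|v_{\theta'}(x)/v_\theta(x)-1|\le\eta$. The vector $b=a_{\theta'}-a_\theta$ has first coordinate zero, so $b^t\Omega_\theta a_\theta=b^t\Omega_{\theta'}a_{\theta'}=0$. Therefore

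$$(1-\eta)\|b\|_\theta^2\le b^t\Omega_{\theta'}b=-b^t(\Omega_{\theta'}-\Omega_\theta)a_\theta\le\eta\,\|b\|_\theta\sqrt{v_\theta(x)},$$

and so

$$\|a_{\theta'}-a_\theta\|_\theta\le2\eta\sqrt{v_\theta(x)}. \tag{11}$$

By Lemma 2, we may take $\eta=Cr_n\log n$ whenever $|\theta'-\theta|\le r_n$. This quantity tends to zero. Together with Theorem 2(a), it proves the bound on the variance.

Consider the net used in the proof of Theorem 2. For each net point $\theta'$ within $r_n$ of $\theta$, the variable $\hat y_{\theta'}(x)-\hat y_\theta(x)$ is centered Gaussian. By (11), its standard deviation is at most $Cr_n\log n\sqrt{v_\theta(x)}$. With probability at least $1-C/n$, all these variables are therefore bounded in absolute value by $Cr_n(\log n)^{3/2}\sqrt{v_\theta(x)}$. In particular, this bound applies to $\tilde\theta$.

Finally, apply (11) to the pair $\tilde\theta,\hat\theta_n$, and compare the norms by Lemma 2. The Cauchy–Schwarz inequality and $|\xi|^2\le2n$ give

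$$|\hat y_{\hat\theta_n}(x)-\hat y_{\tilde\theta}(x)|\le Cn^{-5/2}\log n\,\sqrt{v_\theta(x)} .$$

This is smaller than the preceding bound, which proves the theorem. ∎

### Proof of Proposition 3

Changing one input changes $M_n(h)$ by at most one. By McDiarmid's inequality [7] and the Borel–Cantelli lemma, for any deterministic sequence $h_n$,

$$|M_n(h_n)-\mathbb EM_n(h_n)|\le n^{2/3}\quad\text{for all large }n,\text{ almost surely.} \tag{12}$$

Let $B(x,h)$ denote a closed ball. Suppose that a measurable set $G\subset\mathcal S$ satisfies $\mu(G\cap B(x,h))\le1/n$ for all $x\in G$. Count the inputs in $G$ that have no other input of $G$ within distance $h$. This gives

$$\mathbb EM_n(h)\ge n\mu(G)(1-1/n)^{n-1}\ge n\mu(G)/3. \tag{13}$$

*(a)* Fix $k$. Let $G$ consist of the points of $\mathcal S$ at which the density of the first $k$ coordinates is at most $C_k$. For $C_k$ large, $\mu(G)>0$. Moreover, $\mu(G\cap B(x,h))\le C_k(2h)^k$.

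By (12) and (13), almost surely $M_n(c_kn^{-1/k})\ge c_kn$ for large $n$, for some $c_k>0$. Since $k$ is arbitrary, (S) follows.

*(b)* For every $k$ and $x$, we have $\mu(B(x,h))\le(2Chk^\gamma)^k$. Take $k=\lceil\log n\rceil$ and $h=k^{-\gamma}/(2eC)$, so that this bound is at most $1/n$. Then apply (12) and (13) with $G=\mathcal S$.

*(c)* Suppose that $Q_n=n^{-o(1)}$. Put $h=Q_n/4$ and

$$G=\{x\in\mathcal S:\mu(B(x,h))\le1/n\}.$$

A maximal family in $\mathcal S\setminus G$ with mutual distances greater than $2h$ has fewer than $n$ points, since the corresponding balls of radius $h$ are disjoint. Using this family and the origin as centers gives $Q_n^2\le4h^2+L\mu(G)$. Hence $\mu(G)\ge3Q_n^2/(4L)=n^{-o(1)}$. Now (12) and (13) give (S).

Otherwise, there is $a\in(0,1/2]$ such that $Q_k<k^{-a}$ for infinitely many $k$. For these $k$, take $n=k^2$ and $h=k^{-a/2}$, and choose $k$ centers with mean squared error below $k^{-2a}$.

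An open ball of radius $h/2$ contains at most one point of an $h$-separated set. By Markov's inequality, the expected number of inputs outside the $k$ balls around the centers is at most $4nk^{-a}$. By (12), almost surely

$$M_n(n^{-a/4})\le Cn^{1-a/2}$$

for infinitely many $n$. Thus (S) fails. ∎
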